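# Blocking Cycles without Cost-Increasing Pivots in the Primal Network Simplex Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the primal network simplex algorithm, a cycle is *blocked* once one of its arcs is saturated and outside the spanning tree. Tarjan showed that a negative cycle in an $n$-vertex network can be blocked by $n$ pivots on its arcs if cost-increasing pivots are allowed, and by $n^{(\log n)/2}$ pivots if they are not. We show that forbidding such pivots costs nothing in the worst case.

Let $A$ be a set of arcs in which every cycle is negative. We give a rule that blocks all cycles of $A$ by cost-decreasing pivots on arcs of $A$, pivoting on each arc at most once. It works from any feasible basis and under any tie-breaking for the leaving arc. The bound $|A|$ is best possible, even for algorithms that may increase the cost.

Two consequences follow. At a nonoptimal basic circulation with $k$ saturated tree edges, the choice of entering arcs alone limits the number of consecutive degenerate pivots to $k$, which is optimal. Also, Tarjan's relaxed algorithm can be run with no cost-increasing pivots and with unchanged bounds on pivots and time.

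## 1. Introduction

The primal network simplex algorithm solves the minimum-cost circulation problem by exchanging one edge of a spanning tree at a time. The first subexponential bound on the number of exchanges, or pivots, is due to Tarjan [14]. Following the cycle-canceling method of Goldberg and Tarjan [7], he reduced the problem to polynomially many instances of one task: given a negative cycle, pivot on its arcs until one of them is a saturated nontree arc. He called this *blocking* the cycle.

His bounds for blocking depend greatly on which pivots are permitted. If pivots may increase the cost, $n$ of them suffice. With ordinary, cost-decreasing pivots he obtained $n^{(\log n)/2}$ in general and $n^2$ for planar graphs. His polynomial algorithm, like those of Goldfarb and Hao [8], therefore uses cost-increasing pivots. He closed by pointing to a tight bound for blocking as the crux of the matter.

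Orlin [12] later found a polynomial rule with cost-decreasing pivots. It takes $O(nm\cdot\min\{\log(nC),m\log n\})$ pivots on a network with $m$ arcs and integer costs of magnitude at most $C$, and Tarjan [15] implemented it in logarithmic amortized time per pivot. Orlin's rule rests on scaling a vector of "premultipliers." It does not set out to block a prescribed cycle, and its analysis allows each arc to enter the tree on the order of $n$ times per scaling phase. We know of no published improvement of the blocking bound itself.

Linear bounds are known for the weaker task of ending a sequence of degenerate pivots, which can otherwise be exponentially long [5]. Ahuja, Orlin, Sharma, and Sokkalingam [1] use a negative residual cycle to end such a sequence within $k$ pivots, where $k$ is the number of degenerate tree edges. They work with Cunningham's strongly feasible trees [4], which prescribe the leaving arc. Kabadi and Punnen [9] obtained a linear bound for totally unimodular programs. Kukharenko and Sanità [10] obtained one for all linear programs, with a rule that depends on choosing the leaving variable; see also [2]. These results stop at the first nondegenerate pivot, which need not block the cycle. The rules of Magnanti and Orlin [11] leave the choice of leaving variable free, but their guarantee is finiteness.

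In this paper we ask how much is lost, in blocking one cycle or many, by giving up both cost-increasing pivots and control of the leaving arc. In the worst case nothing is lost. We block all cycles of any arc set $A$ whose cycles are negative, using at most one cost-decreasing pivot per arc of $A$, and we give a matching lower bound. For a single cycle this replaces $n^{(\log n)/2}$ by the length of the cycle. The rule is brief: fix prices that make the arcs of $A$ negative, and work at the vertex where these prices most exceed the simplex multipliers.

The same rule gives the bound $k$ of [1] for arbitrary trees and arbitrary leaving arcs. It also removes the cost-increasing pivots from Tarjan's polynomial algorithm. The resulting bounds for the whole circulation problem equal those of [12,15]; our improvements are in the bounds for blocking and for degenerate pivots.

Five sections follow. Section 2 fixes notation, and Section 3 describes pivots and blocking. Section 4 gives the rule, its analysis, and the lower bounds. Section 5 applies the rule to the minimum-cost circulation problem. Section 6 discusses its relation to earlier methods and some open questions.

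## 2. Terminology

We use the framework of [7,14]. Let $G=(V,E)$ be a connected directed graph with $n$ vertices and $m$ arcs, and with no loops or multiple arcs. We assume that the *reverse* $(w,v)$ of every arc $(v,w)$ is also an arc. The two together form the *edge* $\{v,w\}$. Each arc has a real capacity $u(v,w)$ and a real cost $c(v,w)=-c(w,v)$. If the costs are integers, $C$ is their largest magnitude; otherwise $C=\infty$. Time bounds count arithmetic operations at unit cost.

A *circulation* is a function $f$ on the arcs such that $f(v,w)\le u(v,w)$, $f(v,w)=-f(w,v)$, and the flows on the arcs leaving each vertex sum to zero. Its cost is $\frac12\sum_{(v,w)\in E}c(v,w)f(v,w)$.

The *residual capacity* of an arc is $u_f(v,w)=u(v,w)-f(v,w)$. The arc is *residual* if this number is positive and *saturated* otherwise. An edge is *residual* if both of its arcs are residual, and *saturated* otherwise.

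By a *cycle* we mean a simple directed cycle. An arc and its reverse count as a cycle of cost zero. A cycle is *negative* if the sum of its arc costs is negative, and *residual* if all its arcs are residual. Its *mean cost* is its cost divided by its number of arcs.

**Theorem 2.1** [3]. A circulation has minimum cost exactly when it admits no negative residual cycle.

A *price function* $p$ assigns a real number to each vertex. It defines the *reduced costs*
$$c_p(v,w)=c(v,w)+p(v)-p(w).$$
Around any cycle, the reduced costs have the same sum as the costs.

We call a set $A$ of arcs *negative* if every cycle contained in $A$ is negative. In particular, such a set does not contain both an arc and its reverse. The following standard fact will supply our prices.

**Lemma 2.2.** A set $A$ is negative if and only if some price function $p$ has $c_p(v,w)<0$ for all $(v,w)\in A$.

*Proof.* Such prices clearly make every cycle of $A$ negative. Conversely, let $-\varepsilon<0$ be the largest mean cost of a cycle in $A$, or let $\varepsilon=1$ if there is no cycle. Give each arc $(v,w)\in A$ the length $-c(v,w)-\varepsilon$. No cycle has negative length, so there is a least length $d(w)$ of a walk in $A$ ending at $w$, the empty walk included. We have $d(w)\le d(v)-c(v,w)-\varepsilon$ for $(v,w)\in A$. Hence $p=-d$ gives $c_p(v,w)\le-\varepsilon$. □

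## 3. The Network Simplex Algorithm and Cycle Blocking

A *basis* is a pair $(f,T)$ consisting of a circulation $f$ and a spanning tree $T$ that contains every residual edge. Both arcs of an edge of $T$ are *tree arcs*. The *basic cycle* of a nontree arc $(v,w)$ consists of $(v,w)$ followed by the tree path from $w$ to $v$.

A *pivot* on a nontree residual arc $(v,w)$, the *entering arc*, first sends as much flow as possible around its basic cycle. Then some saturated arc of this cycle is chosen as the *leaving arc*. The entering edge is added to $T$ and the leaving edge is removed; the two may coincide. The pivot is *degenerate* if no flow is sent.

We make no assumption about the choice of leaving arc. Our upper bounds on pivots hold even if an adversary makes this choice.

A pivot is *cost-decreasing* if its basic cycle is negative. As is customary, this term includes degenerate pivots. The network simplex algorithm makes only cost-decreasing pivots, whereas the *relaxed* algorithm of [14] may make any pivot.

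The tree determines, up to an additive constant, prices $q$ for which every tree arc has reduced cost zero. These are the *simplex multipliers*. The cost of the basic cycle of $(v,w)$ is $c_q(v,w)$.

An arc is *pseudo-residual* if it is residual or is a tree arc. A cycle is *blocked* if one of its arcs is not pseudo-residual. We extend this term by calling a set of arcs *blocked* if every cycle in it is blocked.

**Lemma 3.1.** Let $A$ be a set that does not contain both an arc and its reverse. During a sequence of pivots on arcs of $A$, an arc of $A$ that is not pseudo-residual never becomes so.

*Proof.* Such an arc is saturated and lies outside the tree. Neither fact can change until a pivot is made on the arc or on its reverse. The arc is not residual, and its reverse is not in $A$. □

## 4. A Blocking Rule with One Pivot per Arc

Let $A$ be a negative set, and fix prices $p$ as in Lemma 2.2. These prices never change, and they need have no relation to the initial basis. The multipliers $q$ change with the tree. Define the *height* of a vertex by
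$$h(v)=p(v)-q(v).$$
Only differences of heights will matter. From the definitions, every arc satisfies
$$c_q(v,w)=c_p(v,w)-h(v)+h(w). \tag{1}$$
In particular,
$$h(w)=h(v)-c_p(v,w)\quad\text{for every tree arc }(v,w). \tag{2}$$
Thus a tree arc that belongs to $A$ leads strictly upward.

The *highest-vertex rule* begins with all vertices unmarked and repeats the following step until all are marked.

*Pivot or Mark.* Let $r$ be an unmarked vertex of greatest height. If $A$ contains a pseudo-residual arc $(r,v)$ with $v$ unmarked, pivot on any such arc. Otherwise, mark $r$.

Ties in the choice of $r$ may be broken arbitrarily.

**Lemma 4.1.** The arc $(r,v)$ selected in a step is a nontree residual arc, and $c_q(r,v)\le c_p(r,v)<0$. Hence the pivot is well defined and cost-decreasing.

*Proof.* Since $v$ is unmarked, $h(v)\le h(r)$. The inequality follows from (1). Tree arcs have $c_q=0$, so $(r,v)$ is not a tree arc. Being pseudo-residual, it is residual. □

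The difficulty in blocking is that an arc brought into the tree may later be traversed backward by a basic cycle and driven out again. We show that under this rule that cannot happen while the arc is still of use.

Call an arc $(x,y)$ *protected* if it has been an entering arc, its edge has remained in the tree ever since, and $y$ is unmarked. Arcs of the initial tree are not protected unless they leave and reenter. The *tail side* of a tree arc $(x,y)$ is the vertex set of the component containing $x$ after $\{x,y\}$ is removed from $T$.

**Lemma 4.2.** The rule maintains the following invariant:

(∗) If $(x,y)$ is protected, no unmarked vertex on its tail side is higher than $x$.

Moreover, the basic cycle of a pivot never contains the reverse of an arc that is protected when the pivot begins.

*Proof.* Initially no arc is protected. Marking a vertex changes no height and protects no new arc, so it preserves (∗). Consider a pivot on $(r,v)$, and suppose that (∗) holds before it.

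Let $(x,y)$ be a protected arc with tail side $X$. Since $y$ is unmarked, (2) gives
$$h(r)\ge h(y)>h(x).$$
By (∗), $r\notin X$. A simple tree path that uses $(y,x)$ must end in $X$, so the path from $v$ to $r$ does not use $(y,x)$. This proves the second assertion for this pivot.

It remains to verify (∗) after the pivot. If $(r,v)$ is also the leaving arc, then the tree, the heights, and the protected arcs are unchanged. Otherwise the leaving edge lies on the tree path from $v$ to $r$. Let $R$ be the component containing $r$ when this edge is removed from the old tree. Then $v\notin R$.

Normalize the new heights $h'$ so that $h'=h$ outside $R$. By (2), all heights in $R$ change by the same amount, and $h'(r)=h(v)+c_p(r,v)$. Since $r$ was a highest unmarked vertex,
$$h'(w)\le h'(r)<h(v)\quad\text{for every unmarked }w\in R. \tag{3}$$
The newly protected arc $(r,v)$ has tail side $R$, so (3) gives (∗) for it.

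Now let $(x,y)$ be a previously protected arc whose edge stays in the tree, and let $X$ be its old tail side. Recall that $r\notin X$. There are three cases.

*Case 1: $v\notin X$.* The basic cycle has no vertex in $X$. Hence $X$ is still the tail side, and it lies entirely inside or entirely outside $R$. Height differences within $X$ are unchanged.

*Case 2: $v\in X$, and the leaving edge lies between $v$ and $x$.* Then $x\in R$, and the new tail side is $X\cap R$. Height differences within this subset of $X$ are unchanged.

*Case 3: $v\in X$, and the leaving edge lies between $y$ and $r$.* Then $R$ is disjoint from $X$, and the new tail side is $X\cup R$. Heights in $X$ are unchanged. Since $v$ is an unmarked vertex of $X$, we have $h(v)\le h(x)$. By (3), every unmarked vertex of $R$ is now lower than $x$.

In each case (∗) holds for $(x,y)$ after the pivot. □

**Lemma 4.3.** No arc is the entering arc of two pivots.

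*Proof.* Suppose $(x,y)$ enters. Once $y$ is marked, the arc cannot be selected. While it is a tree arc, it cannot be selected by Lemma 4.1.

Suppose then that its edge leaves the tree while $y$ is unmarked. If this happens in the pivot in which it enters, the leaving arc is $(x,y)$ itself. If it happens in a later pivot, the arc is protected when that pivot begins, and by Lemma 4.2 the leaving arc is again $(x,y)$ rather than $(y,x)$. In either event $(x,y)$ becomes a saturated nontree arc. By Lemma 3.1 it is never pseudo-residual again. □

We can now state our main result.

**Theorem 4.4.** Let $A$ be a negative set of arcs. From any basis, and for any choice of leaving arcs, the highest-vertex rule blocks $A$ in at most $|A|$ pivots. Every pivot is cost-decreasing and is on an arc of $A$.

*Proof.* By Lemmas 4.1 and 4.3, the rule makes at most $|A|$ pivots, all of the stated kind. It marks $n$ vertices and therefore stops.

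Suppose that some cycle in $A$ is not blocked at the end. Let $r$ be the first of its vertices to have been marked, and let $(r,v)$ be the arc of the cycle leaving $r$. When $r$ was marked, $v$ was unmarked, and $(r,v)$ was pseudo-residual by Lemma 3.1. The rule would then have pivoted instead of marking $r$, a contradiction. □

For a single cycle, the rule needs no marks and no record of earlier pivots. Let $\Gamma$ be a negative cycle with arcs $e_0,\dots,e_{\ell-1}$ in order, and with mean cost $\mu$. The *cycle rule* repeats the following step until $\Gamma$ is blocked.

*Pivot after the Largest Partial Sum.* Using the current multipliers $q$, compute
$$s_i=\sum_{j<i}\bigl(c_q(e_j)-\mu\bigr)\qquad(0\le i<\ell).$$
Pivot on an arc $e_i$ for which $s_i$ is largest.

**Theorem 4.5.** From any basis, and for any choice of leaving arcs, the cycle rule blocks a negative cycle $\Gamma$ in at most $|\Gamma|\le n$ pivots. The basic cycle of every pivot has cost at most $\mu<0$.

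*Proof.* Write $e_i=(v_i,v_{i+1})$, with $v_\ell=v_0$. Choose prices satisfying $p(v_{i+1})=p(v_i)+c(e_i)-\mu$, and give the vertices outside $\Gamma$ arbitrary prices. These equations are consistent around the cycle, and they make $c_p(e_i)=\mu$. By (1), $s_i=h(v_i)-h(v_0)$.

Apply the highest-vertex rule with $A=\Gamma$. A selected vertex outside $\Gamma$ is simply marked. Until $\Gamma$ is blocked, no vertex of $\Gamma$ is marked, since the first such vertex would have a pseudo-residual arc to an unmarked vertex. Every run of the cycle rule is thus the pivot sequence of an initial part of a run of the highest-vertex rule. Apply Theorem 4.4 and Lemma 4.1. □

Arcs that lie on no cycle of $A$ can be discarded before the rule is applied. Once this is done, the bound of Theorem 4.4 cannot be improved, whatever the shape of $A$.

**Theorem 4.6.** Let $(W,A)$ be a directed graph, without loops, multiple arcs, or opposite arcs, in which every arc lies on a cycle. There is a network with one additional vertex, and a basis in it, such that $A$ is negative and every sequence of pivots that blocks $A$ has length at least $|A|$. This holds even if the pivots may be on any arcs and may increase the cost.

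*Proof.* For each arc of $A$, choose a cycle of $A$ through it. Let $g(e)\ge1$ be the number of chosen cycles containing $e$. Give $e\in A$ cost $-1$ and capacity $(|W|+1)g(e)$, and give its reverse capacity zero. Add a vertex $z$ joined to every vertex of $W$ by an edge of cost zero and of capacity one in each direction. The initial basis consists of the zero circulation and the star centered at $z$.

Let $f$ be the circulation at a time when $A$ is blocked. The arcs of $A$ with positive residual capacity then form an acyclic graph. At each vertex of $W$, the capacities of the incoming and outgoing arcs of $A$ have equal sums, and their flows have sums differing by at most one. So $u_f$, restricted to $A$, is an acyclic flow with imbalance at most one at each vertex. It decomposes into paths of total value at most $|W|$.

Consequently $u_f(e)\le|W|$, and so $f(e)\ge1$, for every $e\in A$. None of these edges was in the initial tree, and the flow on each has changed. Each has therefore been the entering edge of some pivot. □

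We turn to degenerate pivots. If $f$ is not of minimum cost, Theorem 2.1 provides a negative residual cycle. One can be found in $O(nm)$ time by the Bellman-Ford algorithm.

**Theorem 4.7.** Let $(f,T)$ be a basis such that $f$ is not of minimum cost and $T$ has $k$ saturated edges. Apply the cycle rule to any negative residual cycle $\Gamma$. For any choice of leaving arcs, at most $\min\{k,|\Gamma|-1\}$ degenerate pivots occur before a pivot that strictly lowers the cost.

*Proof.* While the pivots are degenerate, $f$ does not change, so $\Gamma$ remains residual and is not blocked. By Theorem 4.5, one of the first $|\Gamma|$ pivots is nondegenerate.

The leaving arc of each earlier pivot is saturated under $f$, so it is not an arc of $\Gamma$. By Lemma 4.2, it is not the reverse of a protected arc. No vertex of $\Gamma$ is marked during this time. By induction, every arc that enters therefore stays protected until the first nondegenerate pivot. Each degenerate pivot must consequently remove a saturated edge of the initial tree that has not left before. There are $k$ such edges. □

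Control of the leaving arc would not improve the worst case.

**Theorem 4.8.** For every $k\ge2$ there is a basis with $k$ saturated tree edges, whose circulation is not of minimum cost, from which every sequence of cost-decreasing pivots makes at least $k$ degenerate pivots before its first nondegenerate one.

*Proof.* Take a cycle $\Gamma$ through $v_0,\dots,v_k$ whose arcs have cost $-1$ and capacity one, and whose reverse arcs have capacity zero. Add a vertex $z$. Give the edge $\{z,v_0\}$ cost zero and capacity one in each direction. For $i\ge1$, give $(z,v_i)$ cost $k+2$ and capacity one, and give its reverse capacity zero.

Begin with the zero circulation and the star at $z$, which has $k$ saturated edges. A residual cycle through $z$ either consists of the two arcs of $\{z,v_0\}$ or has positive cost. Thus $\Gamma$ is the only negative residual cycle, and it must be the basic cycle of the first nondegenerate pivot. Before that pivot, $k$ of its edges must have entered the tree. □

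## 5. A Polynomial-Time Algorithm without Cost-Increasing Pivots

Tarjan gave two reductions of the circulation problem to blocking. Neither depends on how the blocking is carried out. Throughout this section we assume that an initial basis is given, and we write
$$K=\min\{\log(nC),\ m\log n\}.$$

The first reduction repeatedly selects a pseudo-residual cycle of minimum mean cost and, if it is negative, blocks it by pivots on its arcs. This process reaches a minimum-cost circulation after $O(nmK)$ blockings [14, Theorems 4.4 and 4.6]. Theorem 4.5 turns the resulting subexponential algorithm into a polynomial one.

**Theorem 5.1.** Minimum mean cycle blocking, carried out with the cycle rule, finds a minimum-cost circulation in $O(n^2mK)$ cost-decreasing pivots.

The second reduction blocks many cycles at once. It maintains prices $p$, and calls an arc *admissible* if it is pseudo-residual and has $c_p<0$. Let $\varepsilon$ be the least nonnegative number such that $c_p\ge-\varepsilon$ on all pseudo-residual arcs. The algorithm starts with prices that minimize $\varepsilon$ and alternates the following two steps until $f$ has minimum cost.

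*Step 1 (block).* Pivot on admissible arcs until the admissible arcs contain no cycle.

*Step 2 (reprice).* Let $L(v)$ be the greatest number of arcs on an admissible path ending at $v$, and subtract $\varepsilon L(v)/n$ from each $p(v)$. In every $n$th iteration, instead recompute prices that minimize $\varepsilon$.

**Theorem 5.2** [14, Theorem 5.3]. This algorithm stops after $O(nK)$ iterations, and Step 2 takes $O(m)$ amortized time.

In [14], Step 1 is carried out with pivots that may increase the cost. We carry it out with the highest-vertex rule, using the current prices $p$ and taking for $A$ the arcs that are admissible when the step begins. The only arc that a pivot can make newly pseudo-residual is the reverse of the entering arc, and here that arc has $c_p>0$. So no new admissible arcs appear, and Theorem 4.4 shows that the rule completes Step 1 in at most $m$ pivots. It remains to bound the time.

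**Lemma 5.3.** Given a basis, the set $A$, and the prices $p$, the highest-vertex rule can be implemented to run in $O((n+|A|)\log n)$ time.

*Proof.* We keep the residual capacities of the tree arcs in a dynamic tree [13], as in [14, Section 5]. This structure finds a leaving arc, changes the flow around a basic cycle, and exchanges two edges in $O(\log n)$ amortized time. We store explicitly which edges are in the tree and the flow on each nontree edge. The flow on a leaving edge is known because the leaving arc is saturated.

We keep the heights in a second copy of $T$, represented by its Euler tour [15]. This structure stores a value at each vertex and supports each of the following operations in $O(\log n)$ amortized time:

- linking two trees, or cutting an edge;
- reading or changing one value;
- adding a constant to all values in a tree;
- finding a vertex of largest value in a tree.

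The value of an unmarked vertex is its height, and that of a marked vertex is $-\infty$. The initial heights are computed from (2) by one traversal of $T$.

A single query finds $r$. If a pivot on $(r,v)$ changes the tree, we read $h(r)$ and $h(v)$ and cut the leaving edge. We then add $h(v)+c_p(r,v)-h(r)$ to all values in the tree containing $r$, and link $r$ to $v$. This is the update described in the proof of Lemma 4.2.

To find $(r,v)$, we keep at each vertex a list of its outgoing arcs in $A$. We discard the first arc on the list as long as it is not pseudo-residual or its head is marked. Both conditions are permanent, so all the discarding takes $O(|A|)$ time.

There are at most $n+|A|$ steps. Building the two structures, and recovering the tree flows at the end, takes $O(n\log n)$ time. □

Theorems 4.4 and 5.2, together with Lemma 5.3, give our last result.

**Theorem 5.4.** With Step 1 carried out by the highest-vertex rule, the algorithm makes only cost-decreasing pivots. For any choice of leaving arcs, it finds a minimum-cost circulation in
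$$O(nm\cdot\min\{\log(nC),\,m\log n\})$$
pivots. It can be implemented to run in $O(nm\log n\cdot\min\{\log(nC),\,m\log n\})$ time.

## 6. Remarks

The rule has several antecedents. Marking vertices, and always pivoting on an arc out of one distinguished vertex, come from Tarjan's relaxed algorithm [14]. The proof of Lemma 4.2 shows that the protected arcs all point toward $r$. This resembles Orlin's premultiplier condition [12], under which the tree arcs directed toward a moving root have nonpositive reduced cost. Starting a cycle just after an extreme partial sum is the familiar device of the cycle lemma [6]. What is new here is the selection of $r$ by height relative to fixed prices, and the invariant (∗), which limits each arc to one entry from an arbitrary initial tree.

Theorem 4.7 concerns circulations that are not optimal. It does not bound the degenerate pivots needed at an optimal circulation to reach a tree whose multipliers prove optimality.

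Two questions remain. First, suppose that $A$ contains no opposite arcs but has cycles of both signs, and that we wish to block only its negative cycles. By Lemma 3.1 and Theorem 4.5, blocking them one at a time takes at most $n|A|$ pivots. We do not know whether $O(|A|)$ pivots suffice.

Second, heights are attached to vertices, and we have no substitute for them in a general totally unimodular program. It would be interesting to know whether a negative circuit of such a program can be blocked in linearly many cost-decreasing pivots when the leaving variable is not under the algorithm's control.
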